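# Error Analysis for Discretizations of Affine Optimal Control Problems with Hessenberg DAEs of Arbitrary Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive error estimates for direct discretizations of optimal control problems with nonlinear differential algebraic equations (DAEs) in Hessenberg form. The index is arbitrary, and the optimal control may be discontinuous. The algebraic state and the box-constrained control enter affinely and only in the first block of equations. We assume smooth data, a rank condition for the endpoint constraints, and quadratic growth of the cost with respect to the $L_1$-norm. First, we show that the implicit Euler scheme, applied to the unreduced DAE, converges with order one for the states, the control, and suitably defined multipliers. Up to index three, exactly consistent initial values may be used. For higher index, we also impose the algebraic equations at a few grid points to the left of the initial time. An example shows that the discrete controls can otherwise converge to a wrong limit. Second, for $C^\infty$ data and bang-bang controls with finitely many switches, we obtain any order $p$ for the states and the control. Here we use a projected Runge–Kutta method with one switching parameter per grid cell and control component. The results extend a theorem of Martens and Schneider, which gives order one for index two.

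*2020 Mathematics Subject Classification.* 49J15, 49M25, 34A09, 65L80.

*Key words and phrases.* Optimal control, bang-bang control, higher index DAE, discrete approximations, error estimates.

## 1. Introduction

Direct methods replace an optimal control problem by a finite dimensional program. To justify them, one has to find a solution of this program near a given minimizer and to bound the distance between the two. Martens and Schneider [17, Theorem 3.4] did this for control-affine problems with bang-bang solutions and DAEs of index two. They proved that the implicit Euler scheme has order one in $L_1$. Two questions remain:

(i) Does the implicit Euler scheme still converge if the index is three or higher?

(ii) Can the order be raised above one, although the optimal control jumps?

The first question covers constrained mechanical systems, which have index three. It is argued in [17] that schemes of higher order are needed from index three on, since the algebraic state does not converge in the first step.

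For continuous optimal controls, error estimates are available for ordinary differential equations (ODEs), see Dontchev, Hager and Veliov [9], and for index two DAEs, see Martens and Gerdts [15]. For bang-bang controls, first order estimates for linear-quadratic problems were obtained by Alt et al. [3] for ODEs and by Martens and Gerdts [16] for index two DAEs. Nonlinear ODE problems with free end state were treated by Alt, Felgenhauer and Seydenschwanz [4] and by Osmolovskii and Veliov [20]. Domínguez Corella and Veliov [8] proved Hölder stability under weaker growth conditions. For partial differential equations, Jork [11] derived error estimates from growth of the cost in $L_1$, and Bonifacius, Pieper and Vexler [6] studied time-optimal problems.

Pietrus, Scarinci and Veliov [21] and Scarinci and Veliov [22] reached order two for bang-bang problems with linear dynamics. For nonlinear dynamics, it is common to detect the switching structure first and then to optimize the switching times, see, e.g., Agamawi, Hager and Rao [1].

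For initial value problems of higher index, the convergence of backward difference formulas was studied by Lötstedt and Petzold [14] for mechanical systems, and by Keiper and Gear [13] for Hessenberg systems of index three and four. Arévalo [5] constructed numerically consistent initial values, which remove the initial error of the implicit Euler scheme at index three. We are not aware of earlier error estimates for bang-bang control problems of index greater than two.

In the present paper we answer both questions for Hessenberg DAEs of any index, in which the control and the algebraic state enter the first block only. We assume smooth data, a rank condition for the endpoint constraints, and growth of order $1+\kappa$ of the cost in $L_1$. The assumptions of [17] imply these with $\kappa=1$. The results are as follows.

- The implicit Euler scheme has order $1/\kappa$ for every index, if it is started in a numerically consistent way. Up to index three it may also be started exactly (Theorem 3.3).
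- From index four on, the exact start can produce a wrong limit (Example 7.1).
- For $C^\infty$ data and a bang-bang control with finitely many switches, a Runge–Kutta method of order $p$ yields order $p/\kappa$. The discrete problem does not prescribe the switching structure (Theorem 3.4).

We build on three known ideas. We iterate the discrete index reduction of [15, 17]. We choose numerically consistent initial values in the spirit of [5]. We also use the principle that a growth condition and a perturbation with small Lipschitz constant give a stability estimate, see Bonnans and Shapiro [7, Section 4.4]. The main work is to bound this Lipschitz constant with respect to the $L_1$-norm, for controls without any regularity.

Section 2 introduces the problem and its discretizations, and Section 3 states the assumptions and results. Section 4 contains the Lipschitz estimate. We prove existence of discrete solutions in Section 5 and the error estimates in Section 6. Section 7 gives two examples. Technical proofs are collected in Appendix A.

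**Notations.** We write $|\cdot|$ for the $\ell_1$-norm of vectors and the induced matrix norm. The norms of $L_1$, $L_\infty$ and $W_{1,1}$ on $[0,1]$ are $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_{1,1}$. The normal cone of a convex set $U$ is $\mathcal N_U$, and $\mathrm e_l$ is the $l$-th unit vector. The generic constant $\Gamma$ does not depend on $h$ or on the points and controls under consideration.

For $h=1/N$ we put $t_i=ih$, $I_i=(t_{i-1},t_i]$ and $x_i'=(x_i-x_{i-1})/h$. For the Euler scheme, $x_h$ and $\lambda_h$ are the piecewise linear interpolants of $(x_i)$ and $(\lambda_i)$. The functions $y_h,u_h,\mu_h$ take the values $y_i,u_i,\mu_{i-1}$ on $I_i$.

## 2. The Continuous Problem and Its Discretizations

### 2.1. The Continuous DAE Optimal Control Problem

For $(x,y,u)\in W_{1,1}^{n}\times L_1^{n_y}\times L_1^{n_u}$ we consider

$$\text{Minimize}\quad \varphi(x(0),x(1))\tag{OCP}$$

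subject to

$$\dot x=f(x,y,u):=a(x)+B(x)y+C(x)u,\tag{2.1}$$

$$0=g(x),\tag{2.2}$$

$$\psi(x(0),x(1))\in\mathcal K,\qquad u(t)\in U\ \text{ a.e.}\tag{2.3}$$

Here $g$ has $n_y$ components, $\mathcal K=\{0\}^{n_1}\times(-\infty,0]^{n_2}$, and $U=\prod_l[b_l^-,b_l^+]$ with $b_l^-<b_l^+$.

The DAE has *Hessenberg form*. This means that $x=(x^{(1)},\dots,x^{(m)})$ is split into blocks such that:

- the rows of $B$ and $C$ outside the first block vanish;
- for $j\ge2$, the block $a^{(j)}$ depends only on $x^{(j-1)},\dots,x^{(m)}$;
- each component $g_k$ depends only on $x^{(m_k)},\dots,x^{(m)}$, where $1\le m_k\le m$ and $\max_k m_k=m$.

For $m=1$ this is no restriction. Mechanical systems have $m=2$, with $m_k=2$ for holonomic and $m_k=1$ for nonholonomic constraints. A running cost that is affine in $(y,u)$ can be added as a state in the first block. Time, parameters and a free final time can be added as states in the last block.

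The hidden constraints are given by

$$g_{k,0}:=g_k,\qquad g_{k,j}:=g_{k,j-1}'\,a\qquad(1\le j<m_k).\tag{2.4}$$

Let $\Phi$ be the vector of all $g_{k,j}$ with $0\le j<m_k$. Put $\gamma:=(g_{k,m_k-1})_k$ and $G:=\gamma'f$.

By induction, $g_{k,j}$ depends only on $x^{(m_k-j)},\dots,x^{(m)}$. Along solutions of (2.1) we therefore have $\frac{d}{dt}g_{k,j-1}(x)=g_{k,j}(x)$ and $\frac d{dt}\gamma(x)=G(x,y,u)$. Hence (2.2) is equivalent to

$$\Phi(x(0))=0,\qquad G(x,y,u)=0\ \text{ a.e.}\tag{2.5}$$

If $E:=\gamma'B$ is non-singular, the DAE has index $m+1$. Then $G=0$ means $y=Y(x,u):=-E^{-1}\gamma'(a+Cu)$, and (2.1) becomes

$$\dot x=F(x,u):=f(x,Y(x,u),u).\tag{2.6}$$

The function $F$ is affine in $u$.

Put $\mathcal H:=\lambda^\top f+\mu^\top G$. For $\nu=(\nu_\Phi,\nu_\psi)$, put $\ell:=\varphi+\nu_\Phi^\top\Phi(x(0))+\nu_\psi^\top\psi$. The necessary conditions read

$$\begin{gathered}\dot\lambda=-\nabla_x\mathcal H,\qquad 0=\nabla_y\mathcal H,\qquad 0\in\nabla_u\mathcal H+\mathcal N_U(u),\\ \lambda(0)=-\nabla_1\ell,\qquad\lambda(1)=\nabla_2\ell,\qquad \nu_\psi\in\mathcal N_{\mathcal K}\big(\psi(x(0),x(1))\big).\end{gathered}\tag{2.7}$$

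The subscripts $1$ and $2$ refer to the two endpoints.

### 2.2. Implicit Euler Discretization of Problem (OCP)

We consider

$$\text{Minimize}\quad\varphi(x_0,x_N)\tag{DOCP}$$

subject to $\psi(x_0,x_N)\in\mathcal K$, a start condition, and

$$x_i'=f(x_i,y_i,u_i),\qquad g(x_i)=0,\qquad u_i\in U\qquad(i=1,\dots,N).\tag{2.8}$$

To state the start condition, we replace the derivatives in (2.4) by differences. Put $g^h_{k,0}:=g_k$ and

$$g^h_{k,j}(x):=\frac{g^h_{k,j-1}(x)-g^h_{k,j-1}(x-ha(x))}{h},\qquad G^h(x,y,u):=\frac{\gamma^h(x)-\gamma^h(x-hf(x,y,u))}{h}.\tag{2.9}$$

Here $1\le j<m_k$, and $\gamma^h$ and $\Phi^h$ are formed like $\gamma$ and $\Phi$. The *numerically consistent start* and the *exact start* are, respectively,

$$(\mathrm S_h)\quad\Phi^h(x_0)=0,\qquad\qquad(\mathrm S_0)\quad\Phi(x_0)=0.$$

For $m=1$, both reduce to $g(x_0)=0$.

Condition $(\mathrm S_h)$ needs no derivatives of $g$. Indeed, put $x_{-j}:=x_{1-j}-ha(x_{1-j})$ for $j\ge1$. Then $g^h_{k,j}(x_0)$ is the $j$-th backward difference quotient of $g_k(x_0),\dots,g_k(x_{-j})$. So $(\mathrm S_h)$ says that $g_k(x_{-j})=0$ for $0\le j<m_k$.

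To treat both starts together, we put

$$\Phi_*^h:=\Phi^h,\quad w^h:=0\quad\text{for }(\mathrm S_h),\qquad\quad \Phi^h_*:=\Phi,\quad w^h:=(\gamma-\gamma^h)/h\quad\text{for }(\mathrm S_0).$$

Further, let $w_1:=w^h(x_0)$ and $w_i:=0$ for $i\ge2$.

**Lemma 2.1.** *Let $x_i'=f(x_i,y_i,u_i)$ for $i=1,\dots,N$. Suppose that $(\mathrm S_h)$ holds, or that $m\le2$ and $(\mathrm S_0)$ holds. Then $g(x_i)=0$ for $i=1,\dots,N$ if and only if*

$$G^h(x_i,y_i,u_i)=w_i\qquad(i=1,\dots,N).\tag{2.10}$$

*Proof.* By induction, $g^h_{k,j}$ depends only on $x^{(m_k-j)},\dots,x^{(m)}$. For $j<m_k$, the function $g^h_{k,j-1}$ is thus independent of the first block. The points $x_{i-1}$ and $x_i-ha(x_i)$ differ only in that block. Hence

$$\frac{g^h_{k,j-1}(x_i)-g^h_{k,j-1}(x_{i-1})}h=g^h_{k,j}(x_i),\qquad\frac{\gamma^h(x_i)-\gamma^h(x_{i-1})}h=G^h(x_i,y_i,u_i).$$

Under $(\mathrm S_h)$, each sequence $(g^h_{k,j}(x_i))_{i\ge0}$ starts at zero. It therefore vanishes if and only if its difference quotients vanish, which proves the claim.

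Now let $m\le2$ and $\Phi(x_0)=0$. By the first identity, $g(x_i)=0$ for all $i\ge1$ if and only if $\gamma^h(x_i)=0$ for all $i\ge1$. By the second identity, this is (2.10), because $w_1=-\gamma^h(x_0)/h$. ∎

As in [15, 17], we use the necessary conditions of the equivalent problem with the constraints (2.10). Let $\mathcal H^h:=\lambda^\top f+\mu^\top G^h$, evaluated at $(x_i,y_i,u_i,\lambda_{i-1},\mu_{i-1})$. Let $\ell^h$ be $\ell$ with $\Phi$ replaced by $\Phi^h_*$. The conditions are

$$\begin{gathered}\lambda_i'=-\nabla_x\mathcal H^h,\qquad0=\nabla_y\mathcal H^h,\qquad0\in\nabla_u\mathcal H^h+\mathcal N_U(u_i)\qquad(i=1,\dots,N),\\ \lambda_0=-\nabla_1\ell^h+h\,(w^h)'(x_0)^\top\mu_0,\qquad\lambda_N=\nabla_2\ell^h,\qquad\nu_\psi\in\mathcal N_{\mathcal K}\big(\psi(x_0,x_N)\big).\end{gathered}\tag{2.11}$$

### 2.3. A Discretization of Order $p$

Let $\mathcal V_h$ be the set of controls with values in the vertices of $U$ such that each component jumps at most once inside each cell $I_i$. Like a piecewise constant control, such a control is described by $Nn_u$ numbers. Namely,

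$$u_l(t)=b_l^-+(b_l^+-b_l^-)\,\mathrm{sq}(t-t_{i-1}-\alpha_{i,l})\quad\text{a.e. on }I_i,\qquad\alpha_{i,l}\in\mathbb R/2h\mathbb Z,\tag{2.12}$$

where $\mathrm{sq}$ is the $2h$-periodic function that equals $1$ on $[0,h)$ and $0$ on $[h,2h)$.

Near the reference trajectory, $\mathcal M:=\{\Phi=0\}$ is a manifold by Lemma 3.1 below. Let $\pi$ be the Euclidean projection onto it. Fix any Runge–Kutta method of order $p\ge1$.

For a vertex $v$ of $U$ and $x\in\mathcal M$, we define $\Psi(\tau,v,x)$ as follows. Take one step of length $\tau$ from $x$ for $\dot x=F(x,v)$, and then apply $\pi$. For an implicit method, the stages are those close to $x$. This is a standard projection method, see [10, Section VII.2].

Given $x_0\in\mathcal M$ and $u_h\in\mathcal V_h$, refine the grid by the jumps of $u_h$. If $t'<t''$ are consecutive points of the refined grid and $u_h=v$ between them, put

$$x_h(t):=\Psi(t-t',v,x_h(t'))\qquad(t'\le t\le t''),\tag{2.13}$$

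starting from $x_h(0)=x_0$. Put $y_h:=Y(x_h,u_h)$ and $x_i:=x_h(t_i)$. Then $g(x_h(t))=0$ for all $t$. The discrete problem is

$$\text{Minimize }\ \varphi(x_0,x_N)\ \text{ over }x_0\in\mathcal M,\ u_h\in\mathcal V_h,\ \text{ subject to }\ \psi(x_0,x_N)\in\mathcal K.\tag{DOCP$_p$}$$

## 3. Assumptions and Main Results

**(A1)** The triple $(\hat x,\hat y,\hat u)$ is feasible for (OCP). Near $\hat x([0,1])$, the functions $a,B,C$ are of class $C^{m+1}$ and $g$ is of class $C^{m+2}$. Near $(\hat x(0),\hat x(1))$, the functions $\varphi,\psi$ are of class $C^2$.

**(A2)** The matrix $E(\hat x(t))$ is non-singular for all $t\in[0,1]$.

Inactive inequality constraints play no role in a local analysis. We omit them, so that $\psi(\hat x(0),\hat x(1))=0$.

Let $\mathcal U$ be the set of measurable controls with values in $U$. On $Z:=\mathbb R^n\times\mathcal U$ we use the norm $\|z\|:=|\xi|+\|u\|_1$ for $z=(\xi,u)$. For $z$ near $\hat z:=(\hat x(0),\hat u)$, let $x(\cdot;z)$ solve (2.6) with $x(0)=\xi$. Define

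$$\boldsymbol\psi(\xi,\xi'):=\big(\varphi(\xi,\xi'),\Phi(\xi),\psi(\xi,\xi')\big),\qquad\mathbf c(z)=(J(z),c(z)):=\boldsymbol\psi(\xi,x(1;z)).$$

Here $J$ is the cost and $c$ collects the constraints. By (2.5), Problem (OCP) locally consists in minimizing $J(z)$ subject to $c(z)\in\{0\}\times\mathcal K$.

Let $\dot X=F_x(\hat x,\hat u)X$ with $X(0)=I$. The derivative of $\mathbf c$ at $\hat z$ is $(\xi,u)\mapsto\mathbf A\xi+\int_0^1\mathbf K(t)u(t)\,dt$, where

$$\mathbf A:=\partial_1\boldsymbol\psi+\partial_2\boldsymbol\psi\,X(1),\qquad\mathbf K(t):=\partial_2\boldsymbol\psi\,X(1)X(t)^{-1}F_u(\hat x(t)).\tag{3.1}$$

The derivatives of $\boldsymbol\psi$ are taken at $(\hat x(0),\hat x(1))$. The function $\mathbf K$ is Lipschitz continuous.

A *switch* is a pair $(s,l)$ with $s\in(0,1)$ such that $\hat u_l$ equals one of its bounds on a left neighborhood of $s$ and the other on a right neighborhood.

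**(A3)** There are $n_s\ge0$ distinct switches $(s_j,l_j)$ with the following property. In the matrix

$$\mathbf R:=\big(\mathbf A,\ \mathbf K(s_1)\mathrm e_{l_1},\dots,\mathbf K(s_{n_s})\mathrm e_{l_{n_s}}\big)=\begin{pmatrix}R_0\\R\end{pmatrix},$$

where $R_0$ is the row belonging to $J$, the block $R$ has full row rank.

**(A4)** There are $\kappa\ge1$ and $\eta>0$ such that

$$\varphi(x(0),x(1))-\varphi(\hat x(0),\hat x(1))\ge\eta\big(|x(0)-\hat x(0)|+\|u-\hat u\|_1\big)^{1+\kappa}\tag{3.2}$$

for all feasible $(x,y,u)$ for which $\|x-\hat x\|_\infty+\|u-\hat u\|_1$ is sufficiently small.

Assumption (A3) is the linear independence condition for the finite dimensional problem in the initial state and the switching times, cf. [2, 19]. In particular, $\psi$ must not repeat conditions contained in $\Phi(x(0))=0$. Different components of $\hat u$ may switch simultaneously.

The equation $\nabla_y\mathcal H=0$ means $\mu=-E^{-\top}B^\top\lambda$. It implies $\nabla_x\mathcal H=F_x^\top\lambda$ and $\nabla_u\mathcal H=F_u^\top\lambda$. For $\boldsymbol\nu=(\nu_0,\nu)$, let $\lambda[\boldsymbol\nu]$ solve $\dot\lambda=-F_x(\hat x,\hat u)^\top\lambda$ with $\lambda(1)=\partial_2\boldsymbol\psi^\top\boldsymbol\nu$. Then

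$$F_u(\hat x)^\top\lambda[\boldsymbol\nu]=\mathbf K^\top\boldsymbol\nu,\qquad\lambda[\boldsymbol\nu](0)+\partial_1\boldsymbol\psi^\top\boldsymbol\nu=\mathbf A^\top\boldsymbol\nu.\tag{3.3}$$

**Lemma 3.1.** *Let (A1)–(A4) hold. Then (2.7) has a unique solution $(\hat\lambda,\hat\mu,\hat\nu)$ at $(\hat x,\hat y,\hat u)$, and*

$$R_0+\hat\nu^\top R=0.\tag{3.4}$$

*Moreover, $\Phi'(\hat x(t))$ has full row rank for all $t$.*

*Proof.* By (A4), $\hat z$ is a local minimizer. Pontryagin's principle [18] for (2.6) gives $\boldsymbol\nu\neq0$ with

$$\nu_0\ge0,\qquad\nu_\psi\in\mathcal N_{\mathcal K}(0),\qquad\mathbf A^\top\boldsymbol\nu=0,\qquad-\mathbf K(t)^\top\boldsymbol\nu\in\mathcal N_U(\hat u(t))\ \text{ a.e.}$$

The $l_j$-th component of $\mathbf K^\top\boldsymbol\nu$ is continuous, nonnegative on one side of $s_j$, and nonpositive on the other. So it vanishes at $s_j$, and $\nu_0R_0+\nu^\top R=0$. By (A3) we get $\nu_0>0$, and $\hat\nu=\nu/\nu_0$ is determined by (3.4). Together with (3.3), this gives existence and uniqueness.

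By (A3), $\Phi'(\hat x(0))$ has full row rank. Along every solution of (2.6) we have $\frac d{dt}\Phi(x)=\mathsf N\Phi(x)$ with a constant shift matrix $\mathsf N$. Differentiation with respect to the initial value yields $\Phi'(\hat x(t))X(t)=e^{t\mathsf N}\Phi'(\hat x(0))$, which proves the last claim. ∎

**Definition 3.2.** An *$\varepsilon$-solution* of (DOCP) or (DOCP$_p$) is a minimizer of that problem under the additional constraints $\max_{0\le i\le N}|x_i-\hat x(t_i)|\le\varepsilon$ and $\|u_h-\hat u\|_1\le\varepsilon$.

**Theorem 3.3.** *Let (A1)–(A4) hold. Consider (DOCP) with the start $(\mathrm S_h)$ or, if the index $m+1$ is at most three, with either start. There are $\varepsilon,\Gamma>0$ such that the following holds for all sufficiently small $h$.*

*An $\varepsilon$-solution exists. Every $\varepsilon$-solution is a local solution of (DOCP) and has multipliers satisfying (2.11). For all such multipliers,*

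$$\|x_h-\hat x\|_{1,1}+\|y_h-\hat y\|_1+\|u_h-\hat u\|_1+\|\lambda_h-\hat\lambda\|_{1,1}+\|\mu_h-\hat\mu\|_\infty+|\nu_h-\hat\nu|\le\Gamma h^{1/\kappa}.\tag{3.5}$$

*The multipliers are unique if (A3) holds with $n_s=0$.*

**Theorem 3.4.** *Let (A1)–(A4) hold, and let $a,B,C,g$ be of class $C^\infty$ near $\hat x([0,1])$. Let $\hat u$ take values in the vertices of $U$ and have finitely many jumps. There are $\varepsilon,\Gamma>0$ such that the following holds for all sufficiently small $h$.*

*Problem (DOCP$_p$) has an $\varepsilon$-solution. Every $\varepsilon$-solution is a local solution and satisfies*

$$\|x_h-\hat x\|_{1,1}+\|y_h-\hat y\|_1+\|u_h-\hat u\|_1\le\Gamma h^{p/\kappa}.\tag{3.6}$$

**Remark 3.5.**

(i) Theorem 3.3 contains [17, Theorem 3.4]. There $m=1$, the end state is free, and the initial condition is $D(x(0)-x^0)=0$. Write the running cost as an additional state. Its adjoint equals one, and (2.11) then gives the conditions (2.22)–(2.25) of [17]. The smoothness and regularity assumptions of [17] give (A1), (A2), and (A3) with $n_s=0$. Inequality (3.14) of [17] is (A4) with $\kappa=1$. Since $\hat u$ is bang-bang with finitely many jumps in that setting, Theorem 3.4 applies as well if the data are of class $C^\infty$.

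(ii) Piecewise constant controls cannot have an order greater than one if $\hat u$ has a switch $(s,l)$. For large $N$, their error is at least $(b_l^+-b_l^-)\,h\operatorname{dist}(Ns,\mathbb Z)$. Moreover, $\operatorname{dist}(Ns,\mathbb Z)+\operatorname{dist}((N+1)s,\mathbb Z)\ge\operatorname{dist}(s,\mathbb Z)>0$.

(iii) Unlike (DOCP) with $(\mathrm S_h)$, Problem (DOCP$_p$) uses derivatives of $g$. It is only piecewise smooth in the parameters $\alpha_{i,l}$, and we make no statement about its multipliers. Neither theorem addresses singular arcs or discrete stationary points other than $\varepsilon$-solutions.

## 4. Lipschitz Continuity of the Discretization Error

From now on, the assumptions of Theorem 3.3 or Theorem 3.4 are in force, and $h$ is sufficiently small. We treat both schemes at once.

- For (DOCP), put $\delta:=h$ and $\mathcal U_h:=\mathcal U$. A control $u\in\mathcal U$ enters the scheme through its mean values $u_i:=h^{-1}\int_{I_i}u\,dt$.
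- For (DOCP$_p$), put $\delta:=h^p$, $\mathcal U_h:=\mathcal V_h$ and $\Phi_*^h:=\Phi$.

In both cases, $Z_h:=\mathbb R^n\times\mathcal U_h$.

We multiply $F$ by a smooth cut-off function of $x$ that equals one near $\hat x([0,1])$. Then $F$ is defined for all $x$, is affine in $u$, and has bounded derivatives up to order two for $u\in U$. Let $S_i(x,u)$ be the value at $t_i$ of the solution of (2.6) that starts from $x$ at $t_{i-1}$. Put $\omega_1:=1$ and $\omega_i:=h$ for $i\ge2$.

**Lemma 4.1.** *There are $\varepsilon_1>0$, independent of $h$, and maps $D_i\colon\mathbb R^n\times\mathcal U_h\to\mathbb R^n$ with*

$$|D_i(x,u)|\le\Gamma\delta\omega_i,\qquad|D_i(x,u)-D_i(\tilde x,\tilde u)|\le\Gamma\delta\big(\omega_i|x-\tilde x|+\|u-\tilde u\|_{L_1(I_i)}\big)\tag{4.1}$$

*and with the following property. Let $u\in\mathcal U_h$, $\Phi_*^h(x_0)=0$, and $\max_i|x_i-\hat x(t_i)|\le\varepsilon_1$. Then $(x_i)$ is a discrete trajectory for $u$, in the sense of (2.8) or (2.13), if and only if*

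$$x_i=S_i(x_{i-1},u)+D_i(x_{i-1},u)\qquad(i=1,\dots,N).\tag{4.2}$$

*For (DOCP), the $y_i$ are then unique and bounded uniformly in $h$, and*

$$y_i=Y(x_i,u_i)+E(x_i)^{-1}w_i+O(h).\tag{4.3}$$

*For (DOCP$_p$), we have $\|\dot x_h-F(x_h,u)\|_\infty\le\Gamma h^p$.*

The proof is given in Appendices A.1 and A.2. The term with $w_1$ in (4.3) is the known error of the algebraic state in the first step at index three. It is bounded and acts on one cell only.

For $z=(\xi,u)\in Z_h$, let $x_i(z)$ be defined by (4.2) with $x_0=\xi$. For $z$ near $\hat z$, put

$$\mathbf c^h(z)=(J^h(z),c^h(z)):=\big(\varphi(\xi,x_N(z)),\Phi_*^h(\xi),\psi(\xi,x_N(z))\big),\qquad\boldsymbol\Delta=(\Delta_0,\Delta):=\mathbf c^h-\mathbf c.$$

**Theorem 4.2.** *For all $z,\tilde z\in Z_h$ in a fixed neighborhood of $\hat z$,*

$$\max_i|x_i(z)-x(t_i;z)|\le\Gamma\delta,\qquad|\boldsymbol\Delta(z)|\le\Gamma\delta,\qquad|\boldsymbol\Delta(z)-\boldsymbol\Delta(\tilde z)|\le\Gamma\delta\|z-\tilde z\|.\tag{4.4}$$

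*Proof.* Gronwall's lemma gives

$$|S_i(x,u)-S_i(\tilde x,\tilde u)|\le(1+\Gamma h)|x-\tilde x|+\Gamma\|u-\tilde u\|_{L_1(I_i)}.$$

Since $\sum_i\omega_i\le2$, this and (4.1) yield the first estimate in (4.4). They also yield $\max_i|x_i(z)-x_i(\tilde z)|\le\Gamma\|z-\tilde z\|$.

Let $T_i(x,u)$ be the value at time $1$ of the solution of (2.6) that starts from $x$ at $t_i$. By the variational equation, $\partial_xT_i$ is bounded and Lipschitz continuous in $(x,u)\in\mathbb R^n\times L_1$, uniformly in $i$. Write $D_i(z):=D_i(x_{i-1}(z),u)$. The usual telescoping of the global error gives

$$x_N(z)-x(1;z)=\sum_{i=1}^N\big[T_i(x_i(z),u)-T_i(x_i(z)-D_i(z),u)\big]=\sum_{i=1}^NP_i(z)D_i(z),$$

where $P_i(z):=\int_0^1\partial_xT_i(x_i(z)-\theta D_i(z),u)\,d\theta$.

The matrices $P_i$ are uniformly bounded and uniformly Lipschitz continuous in $z$. By (4.1), the values of the last sum at $z$ and $\tilde z$ therefore differ by at most

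$$\Gamma\delta\sum_{i=1}^N\big(\omega_i\|z-\tilde z\|+\|u-\tilde u\|_{L_1(I_i)}\big)\le\Gamma\delta\|z-\tilde z\|.$$

The components of $\boldsymbol\Delta$ that belong to $\varphi$ and $\psi$ are products of $x_N(z)-x(1;z)$ with bounded, Lipschitz continuous matrices. This follows from the mean value theorem and (A1). The remaining component $\Phi_*^h-\Phi$ is either zero or, by Appendix A.1, of size $O(h)$ together with its derivative. ∎

## 5. Existence of a Discrete Solution

The next lemma corrects a violation of the endpoint constraints. The resulting change of the cost is predicted by $\hat\nu$ up to terms of second order. The proof is in Appendix A.3.

**Lemma 5.1.** *There is $\varepsilon_2>0$ with the following property. For each $z\in Z$ with $d:=\|z-\hat z\|\le\varepsilon_2$, there is a continuous family $z^\vartheta\in Z$, defined for $\vartheta\in\mathbb R^{n+n_s}$ with $|\vartheta|\le\varepsilon_2$, such that $\|z^\vartheta-z\|=|\vartheta|$.*

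*Let $e$ be a continuous function of $\vartheta$ with $|e|\le\bar e$, where $\bar e$ is sufficiently small independently of $z$. Then some $\vartheta$ with $|\vartheta|\le\Gamma\bar e$ satisfies*

$$c(z^\vartheta)=c(z)+e(\vartheta),\qquad J(z^\vartheta)\le J(z)-\hat\nu^\top e(\vartheta)+\Gamma(d+\bar e)\bar e.\tag{5.1}$$

*For $z=\hat z$, the control of $z^\vartheta$ arises from $\hat u$ by shifting the switches $(s_j,l_j)$ by at most $\Gamma|\vartheta|$.*

We decrease $\varepsilon_2$ so that Theorem 4.2 and (A4) apply for $\|z-\hat z\|\le2\varepsilon_2$. In the case of (DOCP$_p$), we also require that the shifted jumps of each component stay a fixed distance apart. Then $\hat z^\vartheta\in Z_h$ for both schemes.

We fix $\varepsilon:=\min\{\varepsilon_1,\varepsilon_2/2\}$ and put $\Lambda:=\Delta_0+\hat\nu^\top\Delta$.

**Theorem 5.2.** *An $\varepsilon$-solution exists. Moreover, there is $\bar z\in Z_h$ with $\|\bar z-\hat z\|\le\Gamma\delta$ such that, for every $\varepsilon$-solution, $z_h:=(x_0,u_h)$ satisfies*

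$$J^h(z_h)\le J(\hat z)+\Lambda(\bar z)+\Gamma\delta^2.\tag{5.2}$$

*Proof.* Apply Lemma 5.1 with $z=\hat z$ and $e(\vartheta)=-\Delta(\hat z^\vartheta)$. By (4.4), this function is continuous and bounded by $\Gamma\delta$. Since $c(\hat z)=0$, we obtain $\bar z=(\bar\xi,\bar u)\in Z_h$ with

$$\|\bar z-\hat z\|\le\Gamma\delta,\qquad c^h(\bar z)=0,\qquad J^h(\bar z)=J(\bar z)+\Delta_0(\bar z)\le J(\hat z)+\Lambda(\bar z)+\Gamma\delta^2.$$

By (4.4), we have $\max_i|x_i(\bar z)-\hat x(t_i)|\le\Gamma\delta\le\varepsilon$. So Lemma 4.1 shows that $(x_i(\bar z))$ is a feasible discrete trajectory.

For (DOCP$_p$), its control is $\bar u$. For (DOCP), its control is $\Pi_h\bar u$, where $\Pi_h$ takes the mean value on each cell. Here

$$\|\Pi_h\bar u-\hat u\|_1\le\|\bar u-\hat u\|_1+\|\Pi_h\hat u-\hat u\|_1\to0\qquad(h\to0).$$

Thus the feasible set in Definition 3.2 contains a point with cost $J^h(\bar z)$. This set is compact, because the $y_i$ are bounded for (DOCP), and because $\mathcal V_h$ is compact and (4.2) is continuous for (DOCP$_p$). Both claims follow. ∎

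## 6. Error Estimates for Local Solutions

The multipliers are handled by the following lemma, which is proved in Appendix A.4.

**Lemma 6.1.** *Let a local solution of (DOCP) be given for which*

$$d_h:=\|x_h-\hat x\|_\infty+\|u_h-\hat u\|_1+h$$

*is sufficiently small. Then (2.11) has a solution, and every solution satisfies*

$$\|\lambda_h-\hat\lambda\|_{1,1}+\|\mu_h-\hat\mu\|_\infty+|\nu_h-\hat\nu|\le\Gamma d_h.$$

*The solution is unique if $n_s=0$.*

*Proof of Theorems 3.3 and 3.4.* Existence was shown in Theorem 5.2. Let an $\varepsilon$-solution be given. Put $z_h=(x_0,u_h)$ and $d:=\|z_h-\hat z\|\le\varepsilon_2$.

Apply Lemma 5.1 with $z=z_h$ and the constant function $e=\Delta(z_h)$. We obtain $\tilde z\in Z$ with $\|\tilde z-z_h\|\le\Gamma\delta$ and $c(\tilde z)=c^h(z_h)\in\{0\}\times\mathcal K$. So $\tilde z$ is feasible for the continuous problem. Moreover,

$$J(\tilde z)\le J(z_h)-\hat\nu^\top\Delta(z_h)+\Gamma(d+\delta)\delta=J^h(z_h)-\Lambda(z_h)+\Gamma(d+\delta)\delta.$$

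Put $\tilde d:=\|\tilde z-\hat z\|$, so that $d\le\tilde d+\Gamma\delta$. We combine (A4), (5.2) and the Lipschitz estimate in (4.4) to get

$$\eta\tilde d^{\,1+\kappa}\le J(\tilde z)-J(\hat z)\le\Lambda(\bar z)-\Lambda(z_h)+\Gamma(d+\delta)\delta\le\Gamma(\tilde d+\delta)\delta.$$

Hence either $\tilde d\le\delta$ or $\tilde d^{\,\kappa}\le\Gamma\delta$. Since $\kappa\ge1$, we conclude with (4.4) that

$$\|u_h-\hat u\|_1+\max_i|x_i-\hat x(t_i)|\le\Gamma\delta^{1/\kappa}.\tag{6.1}$$

The additional constraints of Definition 3.2 are therefore inactive for small $h$, and the $\varepsilon$-solution is a local solution.

For (DOCP), we have $\hat y=Y(\hat x,\hat u)$, and the term with $w_1$ in (4.3) contributes $O(h)$ in $L_1$. So (6.1) gives $\|y_h-\hat y\|_1\le\Gamma h^{1/\kappa}$. The equation $\dot x_h=f(x_i,y_i,u_i)$ on $I_i$ then gives the same bound for $\|x_h-\hat x\|_{1,1}$. Lemma 6.1 completes the proof of Theorem 3.3.

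For (DOCP$_p$), we have $\dot x_h=F(x_h,u_h)+O(h^p)$ by Lemma 4.1. Gronwall's lemma and (6.1) give $\|x_h-\hat x\|_{1,1}\le\Gamma h^{p/\kappa}$. Since $y_h=Y(x_h,u_h)$, estimate (3.6) follows. ∎

## 7. Examples

The first example shows that the bound on the index for the exact start in Theorem 3.3 is sharp.

**Example 7.1.** Minimize $\int_0^1(\tau-\tfrac12+\zeta)u\,dt$ subject to $u\in[0,1]$, $\tau(0)=\zeta(0)=0$, and

$$\dot\tau=1,\qquad\dot q=v,\qquad\dot v=b,\qquad\dot b=y,\qquad\dot\zeta=by,\qquad0=q-\tfrac12\tau^2.$$

The third block is $(q,\tau)$, the second is $v$, and the first consists of $b$, $\zeta$ and the cost. We have $\Phi=(q-\frac12\tau^2,\,v-\tau,\,b-1)$ and $E=1$. So the index is four, and (A1)–(A3) hold with $n_s=0$.

Every feasible trajectory has $b=1$ and $y=\zeta=0$. Hence $\hat u$ is the indicator function of $[0,\frac12]$. The cost of $u$ exceeds the optimal cost by

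$$\int_0^1|t-\tfrac12|\,|u-\hat u|\,dt\ge\tfrac14\|u-\hat u\|_1^2,$$

so (A4) holds with $\kappa=1$.

The exact start gives $v_0=0$ and $b_0=1$. Then (2.8) yields $v_i=t_i-h/2$ for $i\ge1$. Consequently, $b_1=\frac12$ and $b_i=1$ for $i\ge2$. It follows that

$$hy_1=-\tfrac12,\qquad hy_2=\tfrac12,\qquad\zeta_1=-\tfrac14,\qquad\zeta_i=\tfrac14\quad(i\ge2).$$

The discrete problem is thus the linear program with cost

$$h(h-\tfrac34)u_1+h\sum_{i\ge2}(t_i-\tfrac14)u_i.$$

All its local solutions converge in $L_1$ to the indicator function of $[0,\frac14]$. In particular, $\|u_h-\hat u\|_1\to\frac14$.

The start $(\mathrm S_h)$ gives $v_0=-h/2$ and $b_0=1$ instead. Then $y_i=\zeta_i=0$ for all $i$, and the order is one. Appending a decoupled chain of $m$ integrators, with its last state constrained to zero, gives the same failure of $(\mathrm S_0)$ for every index $m+1\ge4$.

The second example is a time-optimal problem of index three.

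**Example 7.2.** A point mass on the unit circle is to be moved from rest at $(1,0)$ to rest at $(0,1)$ in minimal time $T$, using a bounded tangential force. With $q^\perp=(-q_2,q_1)$ and scaled time, the constraints are

$$\dot q=Tv,\qquad\dot v=T(uq^\perp-yq),\qquad\dot T=0,\qquad0=\tfrac12(|q|_2^2-1),\qquad|u|\le1,$$

together with $q_2(0)=v_2(0)=q_1(1)=v_1(1)=0$. Here $|\cdot|_2$ is the Euclidean norm, and the subscripts denote components. We have $m=2$, and $E=-T^2$ on the circle.

The angle $\phi$ of $q$ satisfies $\ddot\phi=T^2u$. Let $\hat u=1$ on $(0,\frac12)$, $\hat u=-1$ on $(\frac12,1)$, and $\hat T=\sqrt{2\pi}$. Nearby feasible trajectories satisfy $\int_0^1u\,dt=0$ and

$$\frac{\pi}{2T^2}=\int_0^1(\tfrac12-t)u\,dt=\frac14-\int_0^1|t-\tfrac12|\,|u-\hat u|\,dt\le\frac14-\frac18\|u-\hat u\|_1^2.$$

Hence $T-\hat T\ge\frac14\hat T\|u-\hat u\|_1^2$. Since also $|x(0)-\hat x(0)|=|T-\hat T|$, Assumption (A4) holds with $\kappa=1$.

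The two initial conditions and $\Phi=0$ determine $q(0)$ and $v(0)$ with a non-singular Jacobian. As functions of $T$ and the switching time $s$, we have $\dot\phi(1)=T^2(2s-1)$, and $\phi(1)=T^2/4$ for $s=\frac12$. Their Jacobian at $(\hat T,\frac12)$ is triangular and non-singular. So (A3) holds with $n_s=1$.

The implicit Euler scheme therefore has order one with either start, and (DOCP$_p$) has order $p$.

## Appendix A. Proofs

### A.1. Proof of Lemma 4.1 for the Implicit Euler Scheme

*Step 1: Smoothness in $h$.* Near the reference trajectory, (2.9) can be written as

$$g^h_{k,j}(x)=\int_0^1(g^h_{k,j-1})'(x-\theta ha(x))\,d\theta\ a(x),\qquad G^h=\int_0^1(\gamma^h)'(x-\theta hf)\,d\theta\ f.\tag{A.1}$$

For bounded $(y,u)$, these formulas make sense for all small $|h|$. At $h=0$ they give $g_{k,j}$ and $G$.

Each application of (A.1) costs one derivative. By (A1), $\Phi^h$ and $\gamma^h$ are therefore of class $C^3$, and $G^h$ is of class $C^2$, jointly in $h$ and their arguments. In particular, $(\Phi^h-\Phi)/h$ and $w^h$ are bounded together with their first derivatives, uniformly in $h$.

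*Step 2: A bound for $y_i$.* Let (2.8) and the start condition hold, with $\max_i|x_i-\hat x(t_i)|\le\varepsilon_1$ and $h\le\varepsilon_1$. Since $\hat x$ is Lipschitz continuous, we have $|x_i-x_{i-1}|\le\Gamma\varepsilon_1$. By Lemma 2.1 and the mean value theorem,

$$w_i=A_i\big(a(x_i)+B(x_i)y_i+C(x_i)u_i\big),\qquad A_i:=\int_0^1(\gamma^h)'\big(x_i-\theta(x_i-x_{i-1})\big)\,d\theta.$$

Here $A_iB(x_i)=E(x_i)+O(\varepsilon_1)$. For small $\varepsilon_1$, this matrix has a bounded inverse by (A2). So $|y_i|\le\bar y$ with a constant $\bar y$ independent of $h$.

*Step 3: Elimination of $y_i$.* Consider $G^h(x,y,u)=w$ for $x$ near the reference trajectory, $u\in U$ and bounded $w$. At $h=0$ its solution is $Y(x,u)+E(x)^{-1}w$. We enlarge $\bar y$ so that this solution has norm at most $\bar y-1$.

On bounded sets, $G^h-G$ is $O(h)$ in $C^1$. So the map $y\mapsto y-E(x)^{-1}(G^h(x,y,u)-w)$ is a contraction of the ball $|y|\le\bar y$ into itself. Its fixed point $Y^h(x,u,w)$ is of class $C^2$ in $(h,x,u,w)$ by the implicit function theorem. This proves (4.3). With $P:=BE^{-1}$, it also gives

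$$F^h(x,u,w):=f(x,Y^h(x,u,w),u)=F(x,u)+P(x)w+h\,r(h,x,u,w),\tag{A.2}$$

where $r$ is of class $C^1$.

By Lemma 2.1 and Step 2, the scheme is equivalent to $x_i=x_{i-1}+hF^h(x_i,u_i,w_i)$ as long as $\max_i|x_i-\hat x(t_i)|\le\varepsilon_1$. We multiply $P$, $r$ and $w^h$ by cut-off functions, as we did for $F$. We decrease $\varepsilon_1$ so that all cut-off functions equal one within distance $2\varepsilon_1$ of the reference trajectory.

For every $x\in\mathbb R^n$, the equation $x_+=x+hF^h(x_+,u_i,w_i)$ now has a unique solution, where $w_1=w^h(x)$. We define $D_i(x,u):=x_+-S_i(x,u)$.

*Step 4: The bounds (4.1).* Let $\chi$ solve (2.6) on $I_i$ with $\chi(t_{i-1})=x$. Since $F$ is affine in $u$, we have $hF(x_+,u_i)=\int_{I_i}F(x_+,u(t))\,dt$. Hence

$$D_i(x,u)=\int_{I_i}Q(t)\big(x_+-\chi(t)\big)\,dt+hP(x_+)w_i+h^2r(h,x_+,u_i,w_i),\tag{A.3}$$

where $Q(t):=\int_0^1F_x\big(\chi(t)+\theta(x_+-\chi(t)),u(t)\big)\,d\theta$. The matrix $Q$ is bounded, $|x_+-\chi(t)|\le\Gamma h$, and $w_i=0$ for $i\ge2$. This gives the first bound in (4.1).

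Mark the quantities belonging to $(\tilde x,\tilde u)$ by a tilde. Put $d_x:=|x-\tilde x|$ and $d_u:=\|u-\tilde u\|_{L_1(I_i)}$. Then $h|u_i-\tilde u_i|\le d_u$ and $|w_i-\tilde w_i|\le\Gamma d_x$. The equations for $\chi$ and $x_+$ give, in turn,

$$\begin{aligned}|\chi(t)-\tilde\chi(t)|+|x_+-\tilde x_+|&\le\Gamma(d_x+d_u),\\ |(x_+-\chi(t))-(\tilde x_+-\tilde\chi(t))|&\le\Gamma(hd_x+d_u),\\ |Q(t)-\tilde Q(t)|&\le\Gamma\big(d_x+d_u+|u(t)-\tilde u(t)|\big).\end{aligned}$$

So the first and third terms of (A.3) change by at most $\Gamma h(hd_x+d_u)$. The second term is present only for $i=1$ and changes by at most $\Gamma h(d_x+d_u)$. This proves the second bound in (4.1). ∎

### A.2. Proof of Lemma 4.1 for the Runge–Kutta Scheme

Let $S(\tau,v,x)$ be the flow of (2.6) for a constant control $v$. Near the reference trajectory, it leaves $\mathcal M$ invariant. There we define

$$\rho(\tau,v,x):=\Psi(\tau,v,\pi x)-S(\tau,v,\pi x),$$

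and we multiply $\rho$ by a smooth cut-off function of $x$.

The function $\rho$ is smooth in $(\tau,x)$ for small $|\tau|$. We have $\rho=O(\tau^{p+1})$, because the method has order $p$ and $\pi$ fixes $S(\tau,v,\pi x)$. Hence $\partial_\tau\rho=O(\tau^p)$.

The map $S+\rho$ is defined for all $x$ and is the identity for $\tau=0$. On $\mathcal M$, near the reference trajectory, it equals $\Psi$. In particular, (2.13) gives $\dot x_h=F(x_h,u)+O(h^p)$.

Let $D_i(x,u)$ be the result of the steps with $S+\rho$ across $I_i$, minus $S_i(x,u)$. Then the equivalence in the lemma holds for small $\varepsilon_1$, and it remains to prove (4.1).

Fix vertices $v_0,\dots,v_{n_u}$ and step lengths $\boldsymbol\tau=(\tau_0,\dots,\tau_{n_u})$. Let $\mathcal D(\boldsymbol\tau,x)$ be the composition of the maps $(S+\rho)(\tau_j,v_j,\cdot)$ minus the composition of the maps $S(\tau_j,v_j,\cdot)$. This function is smooth and has compact support in $x$. Since $\mathcal D=O(|\boldsymbol\tau|^{p+1})$, all its derivatives in $\boldsymbol\tau$ up to order $p$ vanish at $\boldsymbol\tau=0$, for every $x$. For $|\boldsymbol\tau|\le h$, Taylor's theorem gives

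$$|\mathcal D|+|\partial_x\mathcal D|\le\Gamma h^{p+1},\qquad|\partial_{\boldsymbol\tau}\mathcal D|\le\Gamma h^p.\tag{A.4}$$

Now let $\alpha=(\alpha_{i,l})_l\in(\mathbb R/2h\mathbb Z)^{n_u}$ be the parameters of $u$ on $I_i$ from (2.12). The hyperplanes $\alpha_l\in h\mathbb Z$ and $\alpha_l-\alpha_{l'}\in h\mathbb Z$ cut this torus into finitely many closed pieces. On each piece, $D_i=\mathcal D(\boldsymbol\tau,x)$ with a fixed list of vertices. The step lengths are affine functions of $\alpha$ with coefficients $0,\pm1$.

On common faces the formulas agree, because steps of length zero are the identity. We follow a shortest segment from $\alpha$ to $\tilde\alpha$ through the pieces and use (A.4). This yields

$$|D_i(x,u)-D_i(\tilde x,\tilde u)|\le\Gamma h^{p+1}|x-\tilde x|+\Gamma h^p\sum_l\operatorname{dist}(\alpha_l-\tilde\alpha_l,2h\mathbb Z).$$

Finally, $\mathrm{sq}(t+h)=1-\mathrm{sq}(t)$. So $|\mathrm{sq}(\cdot-\alpha_l)-\mathrm{sq}(\cdot-\tilde\alpha_l)|$ has period $h$. Its integral over an interval of length $2h$ is $2\operatorname{dist}(\alpha_l-\tilde\alpha_l,2h\mathbb Z)$. Therefore

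$$\|u-\tilde u\|_{L_1(I_i)}=\sum_l(b_l^+-b_l^-)\operatorname{dist}(\alpha_l-\tilde\alpha_l,2h\mathbb Z),$$

and (4.1) follows. ∎

### A.3. Proof of Lemma 5.1

Write $\vartheta=(\zeta,\beta)\in\mathbb R^n\times\mathbb R^{n_s}$, and put $b_*:=\min_l(b_l^+-b_l^-)$. We define $z^\vartheta:=(\xi+\zeta,u^\beta)$, where $u^\beta$ is constructed as follows.

If $\beta_j>0$, we replace $u_{l_j}$ by its upper bound on an interval with endpoint $s_j$. The interval lies on the side where $\hat u_{l_j}$ is at its lower bound. It is the shortest one for which $\int u_{l_j}\,dt$ increases by $\beta_j$. If $\beta_j<0$, we proceed symmetrically with the lower bound on the other side.

Since $\|u-\hat u\|_1\le d$, such an interval exists and has length at most $(d+|\beta_j|)/b_*$. For small $\varepsilon_2$, the intervals belonging to the same component are disjoint. Hence $z^\vartheta\in Z$ and $\|z^\vartheta-z^{\tilde\vartheta}\|=|\vartheta-\tilde\vartheta|$. For $z=\hat z$, the construction shifts the switches.

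The derivative of $\mathbf c$ at a point $z'$ near $\hat z$ has the form (3.1), evaluated along $x(\cdot;z')$. By Gronwall's lemma, and because $F_u$ does not depend on $u$, its coefficients differ from $\mathbf A$ and $\mathbf K$ by at most $\Gamma\|z'-\hat z\|$, uniformly in $t$. We integrate this derivative along the segment from $z$ to $z^\vartheta$. Using the Lipschitz continuity of $\mathbf K$ on the short intervals above, we obtain

$$\mathbf c(z^\vartheta)-\mathbf c(z)=\mathbf R\vartheta+(\varrho_0(\vartheta),\varrho(\vartheta)),\qquad|\varrho_0(\vartheta)|+|\varrho(\vartheta)|\le\Gamma(d+|\vartheta|)|\vartheta|,$$

with continuous remainders $\varrho_0,\varrho$.

Let $R^\dagger$ be a right inverse of $R$, which exists by (A3). For small $\varepsilon_2$ and $\bar e$, the map $\vartheta\mapsto R^\dagger(e(\vartheta)-\varrho(\vartheta))$ sends the ball $|\vartheta|\le2|R^\dagger|\bar e$ into itself. By Brouwer's theorem it has a fixed point $\vartheta$.

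This point satisfies $R\vartheta+\varrho(\vartheta)=e(\vartheta)$, which is the first relation in (5.1). By (3.4),

$$J(z^\vartheta)-J(z)=-\hat\nu^\top R\vartheta+\varrho_0(\vartheta)=-\hat\nu^\top e(\vartheta)+\hat\nu^\top\varrho(\vartheta)+\varrho_0(\vartheta),$$

which gives the second relation. ∎

### A.4. Proof of Lemma 6.1

By Lemma 2.1, we may replace $g(x_i)=0$ by (2.10). The Fritz John conditions [12] for this finite dimensional problem are (2.11), with $\varphi$ multiplied by some $\nu_0\ge0$ and with multipliers that are not all zero. Consider any solution of these conditions, and put $\boldsymbol\nu=(\nu_0,\nu)$.

The equation $\nabla_y\mathcal H^h=0$ gives

$$\mu_{i-1}=-(G^h_y)^{-\top}B(x_i)^\top\lambda_{i-1},\qquad G_y^h=E(x_i)+O(h).\tag{A.5}$$

By implicit differentiation, it follows that

$$\lambda_i'=-(F_x^h)^\top\lambda_{i-1},\qquad\sigma_i:=\nabla_u\mathcal H^h=(F_u^h)^\top\lambda_{i-1},$$

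where $F^h$ is evaluated at $(x_i,u_i,w_i)$. So $\lambda$ and $\mu$ depend linearly on $\boldsymbol\nu$. In particular, $\boldsymbol\nu\ne0$.

By (A.2), we have $F_x^h=F_x(x_i,u_i)+O(|w_i|+h)$ and $F^h_u=F_u(x_i)+O(h)$. Viewed as a step function, $F_x^h$ is therefore bounded and within $\Gamma d_h$ of $F_x(\hat x,\hat u)$ in $L_1$. Likewise, $F_u^h$ is within $\Gamma d_h$ of $F_u(\hat x)$ in $L_\infty$.

Let $\sigma_h$ be the step function with values $\sigma_i$. Gronwall's lemma, the two boundary conditions for $\lambda$ in (2.11), and (3.3) yield

$$\|\lambda_h-\lambda[\boldsymbol\nu]\|_{1,1}+\|\sigma_h-\mathbf K^\top\boldsymbol\nu\|_\infty+|\mathbf A^\top\boldsymbol\nu|\le\Gamma d_h|\boldsymbol\nu|.\tag{A.6}$$

This estimate uses only the linear equations in (2.11), and not the two inclusions.

Fix a switch $(s_j,l_j)$, and consider the two intervals of length $2d_h/b_*$ adjacent to $s_j$. Recall that $\|u_h-\hat u\|_1\le d_h$. On the interval where $\hat u_{l_j}$ is at its upper bound, $u_{h,l_j}$ must exceed its lower bound somewhere. At such a point, $\sigma_{h,l_j}\le0$. In the same way, the other interval contains a point with $\sigma_{h,l_j}\ge0$.

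Since $\mathbf K$ is Lipschitz continuous, (A.6) implies $|\boldsymbol\nu^\top\mathbf K(s_j)\mathrm e_{l_j}|\le\Gamma d_h|\boldsymbol\nu|$. Hence $|\nu_0R_0+\nu^\top R|\le\Gamma d_h|\boldsymbol\nu|$. By (3.4) and (A3),

$$|\nu-\nu_0\hat\nu|\le\Gamma d_h|\boldsymbol\nu|.$$

For small $d_h$, this forces $|\boldsymbol\nu|\le\Gamma\nu_0$. We may thus normalize $\nu_0=1$, and then $|\nu_h-\hat\nu|\le\Gamma d_h$. Since $\hat\lambda=\lambda[(1,\hat\nu)]$, the estimates for $\lambda_h$ and $\mu_h$ follow from (A.6) and (A.5).

Finally, let $n_s=0$. The difference of two solutions of (2.11) solves the linear equations with $\nu_0=0$. Then (A.6) gives $|R^\top\nu|\le\Gamma d_h|\nu|$. By (A3), this implies $\nu=0$ for small $d_h$, and hence $\lambda=0$ and $\mu=0$. ∎
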